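\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}

\title{Approximate majorization requires few second laws but many entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorization describes state transitions in thermodynamics and in entanglement theory. Hack, Braun and Gottwald showed that no finite family of second laws characterizes it on three or more states. Here, we determine how close a finite family can come, measuring its error by the largest violation of majorization that it fails to detect. For $K$ arbitrary second laws on $n\geq K+2$ states, the optimal error has order $\min\{1/K,\ln(2n/K)/K^2\}$. For $K$ generalized entropies, that is, increasing functions of sums $\sum_i\varphi(p_i)$ with $\varphi$ strictly concave, it has order $\min\{1,(\ln n)/K\}$ whenever $n\geq4$. We also find the leading constants in several regimes. In particular, $\lfloor1/\varepsilon\rfloor$ second laws achieve error $\varepsilon$ on every finite state space, whereas the number of entropies required is asymptotic to $(\ln n)/(4\varepsilon)$ as $n\to\infty$ and $\varepsilon\to0$. Lastly, we show that the least number of generalized entropies that characterize majorization exactly for $N$ molecules in at least $N$ compartments is $7N/27+O(1)$.
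\end{abstract}

\section{Introduction}

In macroscopic thermodynamics, the comparison of two entropy values decides whether a transition can occur. For small systems, and for entangled pure states, this role is played by majorization \cite{ruch,nielsen,moa}. Since majorization leaves many pairs of states incomparable, a single entropy cannot describe it, and it has become common to work with whole families of second laws \cite{brandao}.

Hack, Braun and Gottwald \cite{hbg} asked how large such a family must be if each member is to increase strictly in every irreversible transition. They proved that it must be infinite as soon as there are three states. Hence, every finite family permits some impossible transition. Their theorem does not say how far from possible this transition is, and so it does not tell us whether an experiment of finite precision could reveal the failure.

The aim of this work is to find the size of the failure. We prove lower bounds on the error of every family of $K$ second laws on $n$ states, and we construct families that match them. The answer depends on the functions that are admitted. If they are arbitrary, then the number needed for a given precision is bounded independently of $n$. If they have the additive form shared by the Shannon, R\'enyi and Tsallis entropies, then, for $n\geq4$ and small error, it grows like $\ln n$. For such entropies, the obstruction in \cite{hbg} thus has a robust version: already on four states, any $K$ of them miss a violation of size $1/(6K+4)$.

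We begin in Section \ref{gambling} by quantifying violations of majorization, and we look at the smallest case in Section \ref{example}. In Section \ref{laws}, we define the error of a family and discuss earlier work. Sections \ref{main1} and \ref{main2} contain the results for arbitrary second laws and for entropies, respectively. In Section \ref{applications}, we turn to large systems and to gases with finitely many molecules.

\section{Gambling and violations of majorization}
\label{gambling}

Let $\mathbb P_\Omega$ be the set of probability distributions on a set $\Omega$ with $n$ elements. For $0\leq k\leq n$, let $u_k(p)$ be the sum of the $k$ largest components of $p$. We write $p\preceq q$, and regard the transition from $q$ to $p$ as possible, if $u_k(p)\leq u_k(q)$ for all $k$. We write $p\prec q$ if, in addition, $q\not\preceq p$. The \emph{violation} of a pair $(p,q)$ is
\begin{equation*}
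\delta(p,q):=\max_{0\leq k\leq n}\bigl(u_k(p)-u_k(q)\bigr)\in[0,1].
\end{equation*}
It vanishes exactly when $p\preceq q$.

In the gambling picture used in \cite{hbg}, $u_k(p)$ is the chance of winning the best bet on $k$ outcomes. Possible transitions never help a gambler, and $\delta(p,q)$ is the most that one could gain from the passage from $q$ to $p$. It is also the total variation distance from $p$ to the set of states reachable from $q$ (see \cite{hos}), although we will not use this.

\section{Example: Three compartments}
\label{example}

Consider the states $p=(2/3,1/6,1/6)$ and $q=(1/2,1/2,0)$ of a gas in three compartments, which are used in \cite{hbg}, following Mead \cite{mead}, to distinguish entropy from majorization. We have $\delta(p,q)=\delta(q,p)=1/6$. Any single function is non-decreasing in one of the two directions, so it permits a violation of $1/6$.

No pair is worse, as the function $f=-(u_1+u_2)$ shows. Suppose that $f$ permits a transition with violation $\delta>0$. Then one of $u_1,u_2$ rises by $\delta$ and the other falls by at least $\delta$. We can therefore name the two states $r$ and $s$, both ordered non-increasingly, so that $r_1\geq s_1+\delta$ and $s_1+s_2\geq r_1+r_2+\delta$. It follows that $r_2\geq r_3\geq\delta$ and $1/2\geq s_2\geq r_2+2\delta\geq3\delta$.

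The lower bound in Section \ref{main1} extends this extremal example to more compartments and more functions.

\section{The error of a finite family of second laws}
\label{laws}

\subsection{Two classes of second laws}

A function $f:\mathbb P_\Omega\to\mathbb R$ is \emph{Schur-concave} if $p\preceq q$ implies $f(p)\geq f(q)$. For brevity, we call it a \emph{second law} if, moreover, $p\prec q$ implies $f(p)>f(q)$. No continuity is assumed.

A \emph{generalized entropy} is a strictly increasing function of
\begin{equation*}
H_\varphi(p):=\sum_{i=1}^n\varphi(p_i),
\end{equation*}
where $\varphi:[0,1]\to\mathbb R$ is strictly concave (cf.\ \cite{salicru}). The outer function does not affect comparisons, so we omit it. Generalized entropies are second laws. They include the Shannon entropy $H$ and the R\'enyi and Tsallis entropies of every finite positive order.

\begin{defi}
A function $f$ \emph{rejects} $(p,q)$ if $f(p)<f(q)$. The \emph{error} of a family $F$ is
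\begin{equation*}
e(F):=\sup\{\delta(p,q)\mid \text{no } f\in F\text{ rejects }(p,q)\}.
\end{equation*}
For $K\geq1$, we let $A(n,K)$ be the infimum of $e(F)$ over all sets of at most $K$ second laws, and $E(n,K)$ the infimum over all sets of at most $K$ generalized entropies.
\end{defi}

The families of second laws in the sense of \cite{hbg} are precisely those with $e(F)=0$. We call them \emph{exact}. Throughout, $\asymp$ denotes equality up to absolute positive constant factors, and $\sim$ means that the ratio tends to one.

\subsection{Tools for bounding the error}

For $t\in[0,1]$, we define
\begin{equation*}
M_p(t):=\sum_i\min\{p_i,t\},\qquad D_{p,q}(t):=M_q(t)-M_p(t).
\end{equation*}
We say that two pairs $(p,q)$ and $(p',q')$ \emph{cancel} if $D_{p,q}+D_{p',q'}\leq0$ on $[0,1]$.

\begin{proposition}
\label{tools}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is a finite family of continuous Schur-concave functions and $\eta>0$, then $F_\eta:=\{f+\eta H\mid f\in F\}$ consists of second laws. Moreover, $\limsup_{\eta\to0}e(F_\eta)\leq e(F)$.
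\item We have $\delta(p,q)=\max_tD_{p,q}(t)$.
\item If $p\preceq q'$ and $p'\preceq q$, then no Schur-concave function rejects both $(p,q)$ and $(p',q')$.
\item If two pairs cancel and $\varphi$ is concave, then $H_\varphi$ does not reject both.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim in $(i)$ holds because $H$ is a second law. For the other, take $\eta_j\to0$ and pairs not rejected by $F_{\eta_j}$ whose violations tend to the upper limit. A subsequence of these pairs converges and, by continuity, its limit is not rejected by $F$.

Statement $(ii)$ follows from the identities
\begin{equation*}
1-M_p(t)=\max_{0\leq k\leq n}\bigl(u_k(p)-kt\bigr),\qquad
u_k(p)=\min_{0\leq t\leq1}\bigl(1-M_p(t)+kt\bigr),
\end{equation*}
each of which gives one inequality.

If $(iii)$ failed, we would have $f(p)<f(q)\leq f(p')<f(q')\leq f(p)$.

For $(iv)$, note that, on the finitely many components involved, $\varphi$ agrees with an affine function plus a finite sum $\sum_tw_t\min\{\cdot,t\}$ with $w_t\geq0$. Hence,
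\begin{equation*}
H_\varphi(q)-H_\varphi(p)+H_\varphi(q')-H_\varphi(p')=\sum_tw_t\bigl(D_{p,q}(t)+D_{p',q'}(t)\bigr)\leq0.\qedhere
\end{equation*}
\end{proof}

By $(i)$, we may ignore strictness in upper bounds obtained from continuous functions. This applies to $E(n,K)$ as well, since $H_\varphi+\eta H$ is a generalized entropy whenever $\varphi$ is concave. By $(iii)$ and $(iv)$, our lower bounds will hold even without strictness.

\subsection{Finite families in the literature}

The closest results are \cite[Theorem 1]{hbg}, which states that the smallest exact family is countably infinite for $n\geq3$, and \cite{gap}, where it is shown that exactly $n-1$ functions are needed if strictness is dropped. Finite complete sets of monotones have also been excluded, under various hypotheses, for mixed-state entanglement \cite{gour}, for the post-processing of measurements \cite{kuramochi} and for a large class of resource theories \cite{datta}. These results concern exact characterizations. We are not aware of an earlier determination of the order of $A(n,K)$ or $E(n,K)$.

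Some of our ingredients are classical. Proposition \ref{tools} $(iii)$ is the argument behind the standard examples of Dushnik and Miller \cite{dm}. Part $(iv)$ is the Hardy--Littlewood--P\'olya inequality \cite{moa}, used in the manner of the cancellation conditions of measurement theory \cite{scott}. Lastly, the functions \eqref{gfun} below are a deformation of the smooth min-entropies of Renner and Wolf \cite{rw}, which correspond to $c=0$.

\section{Few second laws are needed to approximate majorization}
\label{main1}

Applying Proposition \ref{tools} $(i)$ to $-u_1,\dots,-u_{n-1}$, we see that $A(n,K)=0$ for $K\geq n-1$. In this range, \cite[Theorem 1]{hbg} says that the infimum is not attained when $n\geq3$. The following theorem covers all other values of $K$.

\begin{theorem}
\label{arbitrary}
If $1\leq K\leq n-2$, then $A(n,K)\leq1/(K+1)$ and
\begin{equation*}
A(n,K)\asymp\min\Bigl\{\frac1K,\frac{\ln(2n/K)}{K^2}\Bigr\}.
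\end{equation*}
Moreover, as $n\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item $A(n,K)\sim1/(K+1)$ if $K=o(\ln n)$, and
\item $A(n,K)\sim\ln(n/K)/(2K^2)$ if $\ln n=o(K)$ and $K=o(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first construct families with small error, and then a set of transitions that no $K$ second laws can all reject.

\emph{Upper bounds.} For $B\in\mathbb R$ and $c\geq0$, let
\begin{equation}
\label{gfun}
g_{B,c}(p):=\max_{x\in\{1,\dots,n\}}\frac{u_x(p)+c(1+\ln x)-B}{x}.
\end{equation}
The function $-g_{B,c}$ is continuous and Schur-concave. Take a pair $(p,q)$ with violation $\delta>0$, attained at the index $k$. Let $t$ be the $k$th largest component of $q$ and put $z:=u_k(q)-kt$. Then
\begin{equation}
\label{support}
0\leq z\leq1-\delta,\qquad u_k(p)=z+tk+\delta,\qquad u_x(q)\leq z+tx\ \text{ for all }x.
\end{equation}

If $B\geq z$ and $-g_{B,0}$ does not reject the pair, then \eqref{support} gives
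\begin{equation*}
t+\frac{z+\delta-B}{k}\leq g_{B,0}(p)\leq g_{B,0}(q)\leq t,
\end{equation*}
so $\delta\leq B-z$. We use the values $B=j/(K+1)$ with $1\leq j\leq K$. Either one of them lies in $[z,z+1/(K+1)]$, or $z>K/(K+1)$, in which case $\delta\leq1-z<1/(K+1)$. Thus,
\begin{equation}
\label{up1}
A(n,K)\leq\frac1{K+1}.
\end{equation}

Now let $c>0$ and put $y:=(z-B)/c+\ln k$. By \eqref{support} and the inequality $1+s\leq e^s$,
\begin{align*}
g_{B,c}(p)&\geq t+\frac{\delta+c(1+y)}k,\\
g_{B,c}(q)&\leq t+\max_x\frac{c\,(1+y+\ln(x/k))}x\leq t+\frac{ce^y}k.
\end{align*}
Hence, if $-g_{B,c}$ does not reject the pair, then
\begin{equation}
\label{quadratic}
\delta\leq c(e^y-1-y)\leq\tfrac12cy^2e^{|y|}.
\end{equation}
Fix an integer $0\leq m<K$ and a number $L\geq\ln(n/(m+1))$, and set $c:=1/L$. We include $-u_1,\dots,-u_m$ in the family, so that $k>m$ for every pair that is not rejected. Then $z+c\ln k$ lies in the interval of length $2$ that starts at $c\ln(m+1)$. We divide this interval into $K-m$ equal parts and include $-g_{B,c}$ for each of their midpoints $B$. For one of them, $|y|\leq L/(K-m)$, and \eqref{quadratic} yields
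\begin{equation}
\label{up2}
A(n,K)\leq\frac{L}{2(K-m)^2}\,e^{L/(K-m)}.
\end{equation}

\emph{Lower bounds.} Given integers $1\leq k_0<\dots<k_K\leq n-1$, define $\varepsilon$ by
\begin{equation}
\label{eps}
\frac1\varepsilon=\sum_{i=1}^K\frac{k_i+k_{i-1}}{k_i-k_{i-1}}+\frac n{n-k_K}.
\end{equation}
We claim that $A(n,K)\geq\varepsilon$. Consider the affine functions $\ell_0,\dots,\ell_K$ determined by
\begin{equation*}
\ell_K(x):=1-\varepsilon\,\frac{n-x}{n-k_K},\qquad
\ell_i(x)-\ell_{i-1}(x):=\varepsilon\,\frac{k_i+k_{i-1}-2x}{k_i-k_{i-1}}.
\end{equation*}
All of them are increasing, and \eqref{eps} says that $\ell_0(0)=0$. The difference $\ell_i-\ell_{i-1}$ is at least $\varepsilon$ for $x\leq k_{i-1}$ and at most $-\varepsilon$ for $x\geq k_i$. Writing $s_i:=\ell_i(k_i)+\varepsilon$ and telescoping, we obtain
\begin{equation}
\label{lines}
\ell_j(0)\geq0,\qquad\ell_j(n)\geq1,\qquad s_i\leq\ell_j(k_i)\ \text{ for }j\neq i.
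\end{equation}
The first two inequalities give $s_i\geq k_i/n$. Moreover, $s_K=1$ and $s_i\leq\ell_K(k_i)\leq1$ for $i<K$.

Let $p^i$ have $k_i$ components equal to $s_i/k_i$, followed by $n-k_i$ components equal to $(1-s_i)/(n-k_i)$. This is a non-increasing distribution. By \eqref{lines}, the sequence $0,\min\{1,\ell_j(1)\},\dots,\min\{1,\ell_j(n)\}$ is concave, non-decreasing and ends at $1$. It is therefore the sequence $(u_k(q^j))_{k=0}^n$ of some distribution $q^j$.

We have $\delta(p^i,q^i)\geq s_i-\ell_i(k_i)=\varepsilon$. For $j\neq i$, on the other hand, $u_{k_i}(p^i)=s_i\leq u_{k_i}(q^j)$. Since $u_k(p^i)$ is affine in $k$ on each side of $k_i$ and $u_k(q^j)$ is concave, it follows that $p^i\preceq q^j$. By Proposition \ref{tools} $(iii)$, each second law rejects at most one of the $K+1$ pairs $(p^i,q^i)$. This proves the claim.

We use two choices of the $k_i$. For $k_i=i+1$, the sum over $i$ in \eqref{eps} equals $K(K+2)$ and the last term is at most $K+2$, so
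\begin{equation}
\label{low1}
A(n,K)\geq\frac1{(K+1)(K+2)}.
\end{equation}
Next, let $r:=(n/(K+1))^{1/(K+1)}>1$, $k_0:=1$ and $k_i:=\lceil rk_{i-1}\rceil$. Then $k_K\leq1+r+\dots+r^K\leq n/r$. Hence, each of the $K+1$ terms in \eqref{eps} is at most $(r+1)/(r-1)$, and
\begin{equation}
\label{low2}
A(n,K)\geq\frac1{K+1}\tanh\frac{\ln(n/(K+1))}{2(K+1)}.
\end{equation}

\emph{Comparison of the bounds.} Take $m=\lfloor K/2\rfloor$ and $L=\ln(2n/K)$. If $L\leq K$, then \eqref{up2} is at most $2e^2L/K^2$, and otherwise we use \eqref{up1}. The matching lower bound is \eqref{low1} if $n<4K$. If $n\geq4K$, then it is \eqref{low2}, since $\ln(n/(K+1))\geq L/3$ in that case.

Statement $(i)$ follows from \eqref{up1} and \eqref{low2}. For $(ii)$, the lower bound is again \eqref{low2}. The upper bound is \eqref{up2} with $m=\lfloor K/\ln(n/K)\rfloor$ and $L=\ln(n/K)+\ln\ln(n/K)$.
\end{proof}

For $n=3$ and $K=1$, the construction in the lower bound produces exactly the two states of Section \ref{example}, and $A(3,1)=1/6$.

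\section{Many entropies are needed to approximate majorization}
\label{main2}

We now ask whether generalized entropies can do as well as the functions \eqref{gfun}. The cases $n\geq4$ and $n=3$ behave differently, and we treat them in this order.

\subsection{Generalized entropies with $|\Omega|\geq4$}

\begin{theorem}
\label{entropies}
If $n\geq4$ and $K\geq1$, then
\begin{equation*}
\frac1{6K+4}\leq E(n,K)\leq\frac{1+\ln n}{4K}
\qquad\text{and}\qquad
E(n,K)\asymp\min\Bigl\{1,\frac{\ln n}K\Bigr\}.
\end{equation*}
Moreover, $E(n,K)\sim(\ln n)/(4K)$ if $n\to\infty$ and $\ln n=o(K)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $h:=(1+\ln n)/K$. We divide $[0,1/n]$ into $\lceil1/h\rceil$ intervals of length at most $h/n$, and $[1/n,1]$ into $\lceil(\ln n)/h\rceil$ intervals $[a,b]$ with $b/a\leq e^h$. There are at most $K+1$ intervals in total. Our family consists of the functions $p\mapsto M_p(t)$, where $t$ runs over the at most $K$ endpoints in $(0,1)$.

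Suppose that $(p,q)$ is not rejected. Then $D_{p,q}\leq0$ at all endpoints, including $0$ and $1$. On each interval $[a,b]$, the concave function $M_p$ lies above its chord, and hence above the chord of $M_q$. Thus, $D_{p,q}$ is at most the excess of $M_q$ over its own chord. A component $x$ of $q$ contributes nothing to this excess if $x\notin[a,b]$, and otherwise it contributes at most $(x-a)(b-x)/(b-a)$.

On an interval of the first kind, this quantity is at most $(b-a)/4\leq h/(4n)$. On one of the second kind, it is at most
\begin{equation*}
x\,\frac{(\sqrt b-\sqrt a)^2}{b-a}=x\tanh\frac{\ln(b/a)}4\leq\frac{xh}4.
\end{equation*}
Summing over the components gives $D_{p,q}\leq h/4$ in both cases. The upper bound follows from Proposition \ref{tools} $(i)$ and $(ii)$.

\emph{Lower bounds.} We will construct $K+1$ pairs, any two of which cancel. Suppose we have $\varepsilon>0$, positive numbers $t_0,\dots,t_K$ and positive integers $\sigma_0,\dots,\sigma_K$ such that, with $Q_i:=1-2\sigma_it_i$,
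\begin{gather}
\sigma_it_i\geq\varepsilon,\qquad(n-2\sigma_i-1)t_j\geq\varepsilon,\qquad Q_i\geq t_j+\varepsilon\quad\text{for all }i,j,\label{cond1}\\
\min\{\sigma_i,\sigma_j\}\,|t_i-t_j|\geq2\varepsilon\quad\text{for all }i\neq j.\label{cond2}
\end{gather}
We claim that $E(n,K)\geq\varepsilon$. Define the distributions
\begin{equation*}
q^i:=(Q_i,\underbrace{t_i,\dots,t_i}_{2\sigma_i},0,\dots,0),\qquad
p^i:=(\underbrace{x_i,\dots,x_i}_{\sigma_i+1},y_i,\dots,y_i),
\end{equation*}
where
\begin{equation*}
x_i:=\frac{Q_i+\sigma_it_i+\varepsilon}{\sigma_i+1},\qquad y_i:=\frac{\sigma_it_i-\varepsilon}{n-\sigma_i-1}.
\end{equation*}
By \eqref{cond1}, $0\leq y_i\leq t_i\leq x_i\leq Q_i$. Therefore, $D_i:=D_{p^i,q^i}$ is given by
\begin{equation}
\label{tent}
D_i(\tau)=\begin{cases}
-(n-2\sigma_i-1)\tau&\text{if }\tau\leq y_i,\\
\varepsilon-\sigma_i|\tau-t_i|&\text{if }y_i\leq\tau\leq x_i,\\
-\max\{Q_i-\tau,0\}&\text{if }\tau\geq x_i.
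\end{cases}
\end{equation}
In particular, $\delta(p^i,q^i)=\varepsilon$.

To check that $D_i(\tau)+D_j(\tau)\leq0$ for $i\neq j$, we may assume that $D_j(\tau)>0$, so that $D_j(\tau)=\varepsilon-\sigma_j|\tau-t_j|$. By \eqref{cond1} and \eqref{cond2},
\begin{align*}
D_j(\tau)&\leq\varepsilon\tau/t_j\leq(n-2\sigma_i-1)\tau,\\
D_j(\tau)&\leq\sigma_i|\tau-t_i|-\varepsilon,\\
D_j(\tau)&\leq\varepsilon+t_j-\tau\leq Q_i-\tau.
\end{align*}
These inequalities settle the three cases in \eqref{tent}. By Proposition \ref{tools} $(iv)$, each generalized entropy rejects at most one of the $K+1$ pairs, which proves the claim.

The choice $\varepsilon=1/(6K+4)$, $\sigma_j=1$ and $t_j=(2j+1)\varepsilon$ satisfies \eqref{cond1} and \eqref{cond2} for every $n\geq4$. This gives the first lower bound.

To obtain the logarithm, fix $s$ with $2/n<s\leq1/8$, and put
\begin{gather*}
\theta:=\min\Bigl\{1,\frac{\ln(sn/2)}K\Bigr\},\qquad
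\alpha:=\frac{1-s-\theta/4}2,\qquad
\varepsilon:=\frac{(\alpha-s)(1-e^{-\theta})}2,\\
t_j:=se^{-j\theta},\qquad\sigma_j:=\lfloor\alpha/t_j\rfloor.
\end{gather*}
We have $\alpha-s\geq3/16$, $\varepsilon\leq\theta/4$, $2/n\leq t_j\leq s$ and $\alpha-s\leq\sigma_jt_j\leq\alpha$. In particular, $1\leq\sigma_j\leq n/4$. Conditions \eqref{cond1} hold because
\begin{equation*}
\sigma_it_i\geq\alpha-s\geq\varepsilon,\qquad
(n-2\sigma_i-1)t_j\geq1-\frac2n\geq\varepsilon,\qquad
Q_i\geq s+\frac\theta4\geq t_j+\varepsilon.
\end{equation*}
If $t_i<t_j$, then $\sigma_i\geq\sigma_j$ and $\sigma_j(t_j-t_i)\geq(\alpha-s)(1-e^{-\theta})=2\varepsilon$, which is \eqref{cond2}. We conclude that
\begin{equation*}
E(n,K)\geq\tfrac14\bigl(1-3s-\theta/4\bigr)\bigl(1-e^{-\theta}\bigr).
\end{equation*}
For $n\geq256$ and $s=1/8$, the right-hand side has order $\min\{1,(\ln n)/K\}$. For $4\leq n<256$, the bound $1/(6K+4)$ has this order. Lastly, if $n\to\infty$ and $\ln n=o(K)$, we take $s=1/\ln n$. Then $\theta\sim(\ln n)/K\to0$, and the right-hand side is asymptotic to $(\ln n)/(4K)$.
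\end{proof}

\subsection{Generalized entropies with $|\Omega|=3$}

The restriction $n\geq4$ in Theorem \ref{entropies} cannot be removed.

\begin{proposition}
If $K\geq2$, then $E(3,K)=0$.
\end{proposition}

\begin{proof}
Take $\varphi_\pm(x):=-e^{\pm Rx}$ with $R>0$. If neither of the two entropies rejects $(p,q)$, then both $\max_ip_i-\max_iq_i$ and $\min_iq_i-\min_ip_i$ are at most $(\ln3)/R$. For $n=3$, these are the differences $u_k(p)-u_k(q)$ with $k=1,2$. We conclude by letting $R\to\infty$.
\end{proof}

\section{Applications}
\label{applications}

\subsection{Large systems}

We can invert the two theorems to count the functions needed for a prescribed precision.

\begin{corollary}
There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\leq\varepsilon_0$ and $n\geq4$.
\begin{enumerate}[label=(\roman*)]
\item Error at most $\varepsilon$ can be achieved with $\lfloor1/\varepsilon\rfloor$ second laws. If $n$ is large enough in terms of $\varepsilon$, then at least $1/\varepsilon-1$ are needed.
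\item The least number of generalized entropies with error at most $\varepsilon$ has order $(\ln n)/\varepsilon$. It is asymptotic to $(\ln n)/(4\varepsilon)$ as $n\to\infty$ and $\varepsilon\to0$, at any relative speed.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement $(i)$ follows from $A(n,K)\leq1/(K+1)$ and Theorem \ref{arbitrary} $(i)$. For $(ii)$, any $K>(1+\ln n)/(4\varepsilon)$ suffices. Conversely, let $c>0$ satisfy $E(n,K)\geq c\min\{1,(\ln n)/K\}$ for all $n\geq4$ and $K\geq1$, and put $\varepsilon_0:=c/2$. Then error at most $\varepsilon$ forces $K\geq c(\ln n)/\varepsilon$. In particular, $\ln n=o(K)$ as $\varepsilon\to0$, so the asymptotic formula in Theorem \ref{entropies} applies.
\end{proof}

For a system of spins, $\ln n$ is proportional to the number of spins. At a fixed small error, the number of entropies required is therefore extensive, while that of arbitrary second laws stays bounded.

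\subsection{Finitely many molecules}

For a gas of $N$ molecules in $n\geq N$ compartments, the states have the form $\lambda/N$, where the occupation numbers $\lambda_1\geq\lambda_2\geq\dots$ are, after reordering, an arbitrary partition of $N$. Under majorization, these form the diagram lattice of Ruch \cite{ruch}, also known as the dominance lattice \cite{brylawski}. Since it is finite, it has finite exact families. Their size cannot stay bounded as $N$ grows, because these lattices have unbounded breadth \cite{ganter}.

All violations are now multiples of $1/N$, so any family with error below $1/N$ is exact. Taking $n=N$ in Theorems \ref{arbitrary} and \ref{entropies}, we find that $O(\sqrt{N\ln N})$ second laws suffice, as do $O(N\ln N)$ entropies. A discrete version of the cancellation argument gives the number of entropies up to an additive constant.

\begin{theorem}
\label{molecules}
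For $N$ molecules in at least $N$ compartments, the smallest exact family of generalized entropies has $7N/27+O(1)$ members.
\end{theorem}

\begin{proof}
We may assume $N\geq45$. We work with occupation numbers and write $D:=M_\mu-M_\lambda$ for a pair of partitions $(\lambda,\mu)$. This function on $[0,N]$ takes integer values at the integers and is affine between them, so we only evaluate it at integers.

\emph{Upper bound.} To a list $(t_1,\dots,t_r)$, we associate the function
\begin{equation*}
\lambda\mapsto\sum_{j=1}^r(N+2)^{-j}M_\lambda(t_j).
\end{equation*}
Since $|D|\leq N$, it rejects a pair whenever the first non-zero number among $D(t_1),\dots,D(t_r)$ is positive. Adding a small multiple of $H$ makes it a generalized entropy and preserves its finitely many rejections. It thus suffices to find lists that reject every pair with $\lambda\not\preceq\mu$.

The list $(N,N-1,\dots,1)$ rejects all pairs with $\lambda_1>\mu_1$. Hence, we assume $\lambda_1\leq\mu_1$, so that $D$ vanishes from $\mu_1$ on. Let $t$ be the smallest maximizer of $D$. Then $D(t)\geq1$ and $1\leq t<\mu_1$. Put
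\begin{align*}
a&:=D(t)-D(t-1)=\#\{i\mid\mu_i\geq t\}-\#\{i\mid\lambda_i\geq t\}\geq1,\\
b&:=D(t)-D(t+1)=\#\{i\mid\lambda_i>t\}-\#\{i\mid\mu_i>t\}\geq0,
\end{align*}
and $m:=a+\max\{b,1\}$. Since $\mu_1>t$, at least $b+1$ parts of $\lambda$ exceed $t$. Moreover, at least two do, as otherwise $\lambda_1\leq\mu_1$ would give $D(t)\leq0$. Hence, $\mu$ has at least $m+1$ parts of size at least $t$, and
\begin{equation}
\label{reach}
t<\mu_1\leq N-mt.
\end{equation}
In particular, $t<N/(m+1)\leq N/3$. Note also that both of $D(t-1)$ and $D(t+1)$ are non-negative if $m=2$, and at least one of them is if $m=3$.

We use the following lists:
\begin{enumerate}[label=(\alph*)]
\item $(c)$, for every integer $1\leq c\leq N/6$;
\item $(c-1,c)$ and $(c+1,c)$, for every multiple $c$ of $3$ in $(N/6-1,2N/9+1]$;
\item $(c,c+1)$, for every even $c$ in $(2N/9-1,N/3+6]$.
\end{enumerate}
Their number is $N/6+N/27+N/18+O(1)=7N/27+O(1)$. By the previous paragraph, they reject the pair except possibly in two cases. In the first, $m\geq4$ and $t$ is a multiple of $3$ in $(N/6,N/5)$. In the second, $m=3$ and $t$ is an odd number in $(2N/9,N/4)$. We call these values of $t$ exceptional, and set $\rho(t):=N-4t$ and $\rho(t):=N-3t$, respectively. Then $N/5<\rho(t)<N/3$ and, by \eqref{reach}, $D$ vanishes from $\rho(t)$ on. The pair is therefore rejected by $(c,c+1,t)$ for any $c\geq\rho(t)$.

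Appending an entry to a list preserves its rejections. It thus remains to assign to each exceptional $t$ its own list of type (c) with $c\geq\rho(t)$. For $0\leq x\leq2N/15$, the number of exceptional $t$ with $\rho(t)\geq N/3-x$ is at most $(x/12+1)+(x/6+1)=x/4+2$. The number of lists of type (c) with $c\geq N/3-x$ is at least $\min\{x,N/9\}/2+2\geq x/4+2$. Hence, we can make the assignment greedily, in order of decreasing $\rho(t)$.

\emph{Lower bound.} Let $a,b\in\{1,2\}$ and let $t$ be an integer with $1\leq t\leq N/3-5$ and $Q:=N-(a+b)t\geq N/3$. We define a pair $[t;a,b]$ as follows. The partition $\mu$ has one part $Q$ and $a+b$ parts $t$. The partition $\lambda$ has $b+1$ parts with sum $Q+bt+1$, as equal as possible, and $at-1$ parts equal to $1$. Since $Q\geq t+5$, the large parts of $\lambda$ lie between $t+2$ and $Q$. Consequently,
\begin{equation*}
D(\tau)=\begin{cases}
1-a(t-\tau)&\text{if }1\leq\tau\leq t,\\
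1-b(\tau-t)&\text{if }t\leq\tau\leq t+2,\\
0&\text{if }\tau=0\text{ or }\tau\geq Q.
\end{cases}
\end{equation*}
On $[t,Q]$, the function $M_\mu$ is affine, so $D$ is convex. As $D(t+2)<0=D(Q)$, we get $D(\tau)\leq-1$ for all integers $t+2\leq\tau<Q$.

Thus, $D(t)=1$ is the only positive value of $D$ at an integer. It follows that two pairs $[t;a,b]$ and $[t';a',b']$ with $t<t'$ cancel if $t'\geq t+2$, and also if $t'=t+1$ and $b=a'=2$. An exact family must reject each of the following:
\begin{enumerate}[label=(\arabic*)]
\item $[t;2,2]$ for $1\leq t\leq N/6$;
\item $[t;1,2]$ and $[t;2,1]$ for $N/6+1<t\leq2N/9$;
\item $[t;1,1]$ for $2N/9+1<t\leq N/3-5$.
\end{enumerate}
By Proposition \ref{tools} $(iv)$, the values of $t$ among the pairs rejected by one entropy differ by at most one, so these pairs belong to a single group. An entropy therefore rejects at most two pairs of group (3). It rejects at most one of group (1), where any two pairs cancel, and at most three of group (2), since $[t;1,2]$ and $[t+1;2,1]$ cancel. Up to $O(1)$, the groups (1), (2) and (3) have $N/6$, $N/9$ and $N/9$ members. The family hence has at least
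\begin{equation*}
\frac N6+\frac13\cdot\frac N9+\frac12\cdot\frac N9-O(1)=\frac{7N}{27}-O(1)
\end{equation*}
members.
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, the optimal error of finitely many second laws for majorization and, on at least four states, that of finitely many generalized entropies. This shows how far the theorem of Hack, Braun and Gottwald extends to finite precision. For arbitrary functions, a number of second laws that depends only on the precision is enough. For generalized entropies, the number grows without bound both with the precision and with the size of the system, however the entropies are chosen.

We have not found the leading constant of $A(n,K)$ when $K$ is comparable to $\ln n$ or to $n$, nor that of $E(n,K)$ when $n$ is fixed or $K=O(\ln n)$. It would also be interesting to know how the two errors depend on the equilibrium distribution in thermo-majorization.

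\end{document}
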